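\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dotB}{\overset{....}{B}}
\newcommand{\mR}{m_{\RR}}
\newcommand{\mZ}{m_{\ZZ}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.17cm}{0.17cm}$}

\begin{document}

\title{Decreasing Minimization on Base-Polyhedra:\\
A Short Proof of the Partition and Proximity Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frank and Murota proved that the canonical partition of an integral
base-polyhedron arises from its principal partition by merging the members
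whose critical values have the same ceiling. With the help of their structure
theory for M-convex sets, they deduced that every integral decreasingly minimal
element is a rounding of the fractional one, and that the fractional one is a
convex combination of the integral ones. We give short proofs of these three
theorems in full generality. All follow from one optimality criterion, which
has the same statement and the same proof in the continuous and discrete cases.
The proofs start from the definitions, and supermodularity is used only to show
that tight sets are closed under union and intersection.
\end{abstract}

\noindent
{\bf Keywords}: Base-polyhedron, Canonical partition, Decreasing minimization,
M-convex set, Principal partition, Proximity.

\medskip\noindent
{\bf Mathematics Subject Classification (2020)}: 90C27, 52B40

\section{Introduction}
\label{SCintro}

Arrange the components of each vector of a given set in decreasing order. A
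vector whose arrangement is lexicographically smallest is called {\bf
decreasingly minimal} (dec-min). For instance, among the real vectors with two
components adding up to $5$, the only dec-min one is $(5/2,5/2)$. Among the
integral ones, both $(3,2)$ and $(2,3)$ are dec-min.

Fujishige \cite{Fuj80} showed that a base-polyhedron $B$ has exactly one dec-min
element $\mR$, and described it by the principal partition of the ground-set and
its critical values. When $B$ is integral, its integral points form an M-convex
set $\dotB$, which may have many dec-min elements $\mZ$. Frank and Murota
\cite{FMstr} described these by the canonical partition and its essential
values, which they defined by a recursion.

The two theories were connected by Frank and Murota in \cite{FMrel}, following
their report \cite{FMII}. Their main theorem \cite[Theorem~3.9]{FMrel} says that
the essential values are the rounded-up critical values, and that the canonical
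partition is the corresponding aggregation of the principal partition. The proof
passes through four propositions, which establish the nesting of the maximizers
of $p(X)-\lambda|X|$ (where $p$ is the supermodular function defining $B$) and
convert the recursion into a non-recursive definition. Two proximity results are
then derived \cite[Theorems~4.1 and 4.2]{FMrel}: the bounds
$\lfloor\mR\rfloor\le\mZ\le\lceil\mR\rceil$, and the fact that $\mR$ lies in the
convex hull of the vectors $\mZ$. Their derivation also needs Fujishige's
theorem, the structure theorem of \cite[Section~5]{FMstr}, and the equivalence
of decreasing minimality and increasing maximality. Kawase, Nishimura, and
Sumita \cite{KNS} followed the same approach in extending the bounds to mixed
continuous and discrete problems. Murota and Tamura \cite{MT} gave two proofs of
a structure theorem for integrally convex sets, one by Fenchel-type duality and
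one by Farkas' lemma.

The objective of this paper is to prove the three theorems of \cite{FMrel}
without this apparatus. We use a single criterion
(Proposition~\ref{PRcrit}), by which any dec-min element, fractional or
integral, identifies the maximizers of $p(X)-\lambda|X|$. It shows that the
level sets of $\mR$ are tight and are such maximizers. The main theorem follows
by evaluating the recursion on these level sets. The proximity bounds follow,
independently of both partitions, by substituting the same level sets into the
criterion for $\mZ$.

These two deductions are what the paper contributes; the ingredients are known.
The criterion is complementary slackness for a min-max relation that goes back
to Edmonds \cite{Edm70} and appears in \cite[Section~4.7]{FMII} as a formula for
the total excess. Its continuous case is essentially due to Fujishige
\cite{Fuj80}; see also Bach \cite[Section~8.2]{Bach}. The tight set in its proof
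is built by a standard device (see, e.g., \cite[Proposition~3.7]{KNS}). For
orientations this set corresponds to the reachability sets of Borradaile,
Migler, and Wilfong \cite{BMW}, whose hypergraph version was identified with the
smallest maximizer by Leng, Qin, Li, and Wang \cite[Lemma~5]{LQLW}. None of
these results is assumed below.

Section~\ref{SCcrit} establishes the criterion, Section~\ref{SCpart} proves the
main theorem, and Section~\ref{SCprox} proves the two proximity results. The
piecewise-linear relaxation and the algorithms of \cite{FMrel} are not treated.

\paragraph{Notation}
The ground-set $S$ is finite and non-empty. For $x\in\RR^S$ and $X\subseteq S$
we write $\widetilde x(X):=\sum_{s\in X}x(s)$. We abbreviate
$\{s\in S: x(s)>\lambda\}$ to $\{x>\lambda\}$, and use $\{x\ge\lambda\}$ and
$\{x=\lambda\}$ likewise. The unit vector of $s\in S$ is $\chi_s$. Floors,
ceilings, and inequalities of vectors are taken componentwise.

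\section{A common criterion for the continuous and discrete cases}
\label{SCcrit}

\subsection{Underlying set}

Throughout, $p:2^S\to\ZZ\cup\{-\infty\}$ satisfies $p(\emptyset)=0$ and
$p(S)>-\infty$, and is {\bf supermodular}:
$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$ for all $X,Y\subseteq S$. It defines the
integral {\bf base-polyhedron}
\[
B:=\{x\in\RR^S:\ \widetilde x(S)=p(S),\ \
\widetilde x(X)\ge p(X)\ \text{ for all } X\subseteq S\},
\]
which may be unbounded, and the {\bf M-convex set} $\dotB:=B\cap\ZZ^S$.

Let $x$ be a vector with $\widetilde x\ge p$. A set $X$ is {\bf $x$-tight} if
$\widetilde x(X)=p(X)$. The union and the intersection of two $x$-tight sets
$X,Y$ are $x$-tight, because
\[
\widetilde x(X\cap Y)+\widetilde x(X\cup Y)=p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y).
\]

For completeness we recall why dec-min elements exist. Take a large integral
vector $x$, and lower its components one after another as far as
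$\widetilde x\ge p$ permits. Every element then lies in a tight set, so $S$ is
tight and $x\in\dotB$. The members of $B$, or of $\dotB$, with no component above
$\max_s x(s)$ form a non-empty compact set. On this set we can minimize the
largest component, then the second largest, and so on. We write $\mR$ for a
dec-min element of $B$ and $\mZ$ for a dec-min element of $\dotB$.

\subsection{Characterization of maximizers}

For $\lambda\in\RR$, let $\LL(\lambda)$ be the family of sets $X\subseteq S$
that maximize $p(X)-\lambda|X|$.

\begin{proposition}\label{PRcrit}
Let $m=\mR$ and $\lambda\in\RR$ {\rm (Case~$\RR$)}, or let $m=\mZ$ and
$\lambda\in\ZZ$ {\rm (Case~$\ZZ$)}. Then
\[
X\in\LL(\lambda)\quad\Longleftrightarrow\quad
X\text{ is $m$-tight and }\ \{m>\lambda\}\subseteq X\subseteq\{m\ge\lambda\}.
\]
\end{proposition}

\begin{proof}
Every $X\subseteq S$ satisfies
\[
p(X)-\lambda|X|\ \le\ \sum_{s\in X}(m(s)-\lambda)\ \le\
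\sum_{s\in S}\max\{m(s)-\lambda,\,0\}.
\]
The first inequality is an equality exactly when $X$ is $m$-tight, and the
second exactly when $\{m>\lambda\}\subseteq X\subseteq\{m\ge\lambda\}$. The last
sum does not depend on $X$, so it suffices to find one set with both properties.

Let $m(t)>\lambda>m(s)$. We claim that some $m$-tight set $X_{ts}$ contains $t$
but not $s$. Otherwise $m':=m+\varepsilon(\chi_s-\chi_t)$ belongs to $B$ for all
small $\varepsilon>0$ in Case~$\RR$, and to $\dotB$ for $\varepsilon=1$ in
Case~$\ZZ$, where every positive slack is at least $1$. In either case we may
assume $\varepsilon<m(t)-m(s)$, as this difference is at least $2$ in
Case~$\ZZ$. Then $m'(s)$ and $m'(t)$ are both below $m(t)$. Thus $m'$ has the
same components above $m(t)$ as $m$, and one fewer equal to $m(t)$. This
contradicts the dec-minimality of $m$, and the claim follows. The set
\[
\bigcup_{t:\,m(t)>\lambda}\ \ \bigcap_{s:\,m(s)<\lambda}X_{ts}
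\]
now has both properties. (An empty intersection is $S$ and an empty union is
$\emptyset$; both are $m$-tight.)
\end{proof}

In Case~$\RR$ the two bounds on $X$ are attained.

\begin{proposition}\label{PRlevel}
For every $\lambda\in\RR$, the sets $\{\mR>\lambda\}$ and $\{\mR\ge\lambda\}$
are $\mR$-tight. They are, respectively, the smallest and the largest member of
$\LL(\lambda)$.
\end{proposition}

\begin{proof}
Each of the two sets has the form $\{\mR>\mu\}=\{\mR\ge\mu\}$ for some $\mu$
that is not a component of $\mR$. Since $\LL(\mu)$ is non-empty,
Proposition~\ref{PRcrit} for $\mu$ shows that this set is $\mR$-tight.
Proposition~\ref{PRcrit} for $\lambda$ gives the rest.
\end{proof}

\begin{remark}\label{RMnorm}
By Proposition~\ref{PRlevel}, the function $p$ determines all level sets of
$\mR$, so $\mR$ is unique. Dec-minimality was used only to exclude the step from
$m$ to $m'$, and this step also strictly lowers the sum of squares. Hence the
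minimum norm point of $B$ has the same level sets, and equals $\mR$. Both facts
are due to Fujishige \cite{Fuj80}.
\finbox
\end{remark}

\section{Principal partition and canonical partition}
\label{SCpart}

\subsection{Review of the two partitions}

We use the definitions of \cite[Sections~3.1 and 3.2]{FMrel}. Let $L(\lambda)$
be the smallest member of $\LL(\lambda)$. The {\bf critical values}
$\lambda_1>\dots>\lambda_r$ are the numbers $\lambda$ with
$|\LL(\lambda)|\ge2$. The {\bf principal partition} and the {\bf principal
chain} consist of the sets
\[
\hat S_i:=L(\lambda_{i+1})-L(\lambda_i)
\quad\text{and}\quad
\hat C_i:=\hat S_1\cup\dots\cup\hat S_i\qquad(i=1,\dots,r),
\]
respectively, where $L(\lambda_{r+1})$ stands for $S$.

In the discrete case put $C_0:=\emptyset$, and for $j=1,2,\dots$, as long as
$C_{j-1}\ne S$, put
\begin{align*}
\beta_j&:=\max\left\{\left\lceil
\frac{p(C_{j-1}\cup X)-p(C_{j-1})}{|X|}\right\rceil:\
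\emptyset\ne X\subseteq S-C_{j-1}\right\},\\
h_j(X)&:=p(C_{j-1}\cup X)-p(C_{j-1})-(\beta_j-1)|X|
\qquad(X\subseteq S-C_{j-1}),\\
S_j&:=\text{the smallest maximizer of }h_j,\qquad C_j:=C_{j-1}\cup S_j.
\end{align*}
The recursion ends with $C_q=S$. It produces the {\bf essential values}
$\beta_1,\dots,\beta_q$, the {\bf canonical partition} $\{S_1,\dots,S_q\}$, and
the {\bf canonical chain} $\{C_1,\dots,C_q\}$. The proof below shows along the
way that each step is well defined and that the recursion terminates.

\subsection{Both partitions from the fractional dec-min element}

We show that the principal partition groups the elements of $S$ by the value of
$\mR$, and that the canonical partition groups them by the value of
$\lceil\mR\rceil$. This gives the main theorem.

\begin{theorem}[{Frank--Murota \cite[Theorem~3.9]{FMrel}}]\label{THmain}
Let $I(j):=\{i:\lceil\lambda_i\rceil=\beta_j\}$ for $j=1,\dots,q$.

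\noindent{\rm (1)}
We have $\beta_1>\dots>\beta_q$, and these are the distinct numbers among
$\lceil\lambda_1\rceil,\dots,\lceil\lambda_r\rceil$. Thus an integer $\beta$ is
an essential value exactly when the interval $(\beta-1,\beta]$ contains a
critical value.

\noindent{\rm (2)}
$S_j=\bigcup_{i\in I(j)}\hat S_i$ for $j=1,\dots,q$.

\noindent{\rm (3)}
$C_j=\hat C_{\max I(j)}$ for $j=1,\dots,q$.
\end{theorem}

\begin{proof}
Write $m:=\mR$. By Proposition~\ref{PRlevel}, the critical values are the
distinct components of $m$, and
\begin{equation}\label{prin}
\hat S_i=\{m=\lambda_i\},\qquad \hat C_i=\{m\ge\lambda_i\}.
\end{equation}
Let $\gamma_1>\gamma_2>\cdots$ be the distinct components of $\lceil m\rceil$.
We prove by induction on $j$ that
\begin{equation}\label{cano}
\beta_j=\gamma_j,\qquad C_j=\{m>\gamma_j-1\}=\{\lceil m\rceil\ge\gamma_j\}.
\end{equation}

Suppose that $C:=C_{j-1}\ne S$. By the induction hypothesis (trivially if
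$j=1$), $\gamma_j$ exists and $C=\{m>\gamma_j\}$. Let $\mu$ be the largest value
of $m$ outside $C$, so that $\lceil\mu\rceil=\gamma_j$. By
Proposition~\ref{PRlevel}, the sets $C$ and $C\cup\{m=\mu\}=\{m\ge\mu\}$ are
$m$-tight. Hence
\[
p(C\cup X)-p(C)\ \le\ \widetilde m(X)\ \le\ \mu|X|\qquad(X\subseteq S-C),
\]
with equality throughout for $X=\{m=\mu\}$. Therefore
$\beta_j=\lceil\mu\rceil=\gamma_j$. Next, maximizing $h_j(X)$ amounts to
maximizing $p(Y)-(\gamma_j-1)|Y|$ over the sets $Y=C\cup X$ that contain $C$.
By Proposition~\ref{PRlevel}, the smallest maximizer over all $Y\subseteq S$ is
$\{m>\gamma_j-1\}$. This set contains $C$, so it is $C_j$. This proves
\eqref{cano}.

Consequently the recursion ends at the smallest component of $\lceil m\rceil$,
and $S_j=\{\lceil m\rceil=\beta_j\}$ for every $j$. Comparison with \eqref{prin}
gives (1), (2), and (3).
\end{proof}

\begin{example}\label{EXpart}
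Let $S=\{s_1,s_2,s_3,s_4\}$ and $a=(4,2,0,0)$. Put $p(S)=9$ and
$p(X)=\widetilde a(X)$ for $X\ne S$. Then
$B=\{x: x\ge a,\ \widetilde x(S)=9\}$ and $\mR=(4,2,3/2,3/2)$. The principal
partition has the members $\{s_1\}$, $\{s_2\}$, $\{s_3,s_4\}$, with critical
values $4$, $2$, $3/2$. Since $\lceil\mR\rceil=(4,2,2,2)$, the canonical
partition has the members $\{s_1\}$ and $\{s_2,s_3,s_4\}$, with essential values
$4$ and $2$.
\finbox
\end{example}

\section{Proximity results}
\label{SCprox}

\subsection{Rounding of the fractional dec-min element}

For an integer $k$, both cases of Proposition~\ref{PRcrit} describe the same
family $\LL(k)$. Comparing the two descriptions gives the proximity theorem,
without any use of Section~\ref{SCpart}.

\begin{theorem}[{Frank--Murota \cite[Theorem~4.1]{FMrel}}]\label{THprox}
Every dec-min element $\mZ$ of $\dotB$ satisfies
$\lfloor\mR\rfloor\le\mZ\le\lceil\mR\rceil$.
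\end{theorem}

\begin{proof}
For $k\in\ZZ$, the sets $\{\mR>k\}$ and $\{\mR\ge k\}$ belong to $\LL(k)$ by
Proposition~\ref{PRlevel}. So Case~$\ZZ$ of Proposition~\ref{PRcrit} gives
\[
\{\mZ>k\}\subseteq\{\mR>k\},\qquad \{\mR\ge k\}\subseteq\{\mZ\ge k\}.
\]
For $s\in S$, take $k=\lceil\mR(s)\rceil$ in the first inclusion and
$k=\lfloor\mR(s)\rfloor$ in the second.
\end{proof}

\begin{remark}
In \cite{FMrel} the upper bound is obtained from the inequalities
$\beta_j-1\le\mZ(s)\le\beta_j$ for $s\in S_j$, and the lower bound by repeating
the argument for $-B$. Here the largest maximizer supplies the lower bound
directly. In Example~\ref{EXpart}, those inequalities give only $\mZ(s_2)\ge1$,
while the largest member $\{s_1,s_2\}$ of $\LL(2)$ gives $\mZ(s_2)\ge2$.
\finbox
\end{remark}

\subsection{Convex hull of the integral dec-min elements}

The last theorem contains \cite[Theorem~4.2]{FMrel}. It also recovers a form of
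the structure theorem \cite[Theorem~5.1]{FMstr}, on which the original proof
depends. The second paragraph of its proof is the standard integrality argument
that underlies pipage rounding \cite{CCPV}.

\begin{theorem}\label{THconv}
The convex hull of the dec-min elements of $\dotB$ is the polytope
\[
P:=\{x\in B:\ \lfloor\mR\rfloor\le x\le\lceil\mR\rceil,\ \
\widetilde x(C_j)=p(C_j)\ \ (j=1,\dots,q)\},
\]
and $\mR$ belongs to $P$.
\end{theorem}

\begin{proof}
By \eqref{cano} and Proposition~\ref{PRlevel} we have $C_j\in\LL(\beta_j-1)$.
So Proposition~\ref{PRcrit} and Theorem~\ref{THprox} show that $P$ contains
$\mR$ and every $\mZ$. On $S_j=\{\lceil\mR\rceil=\beta_j\}$, an integral point of
$P$ takes values in $\{\beta_j-1,\beta_j\}$, with the prescribed sum
$p(C_j)-p(C_{j-1})$. Hence all integral points of $P$ have the same components
up to order. One of them is dec-min in $\dotB$, so all of them are.

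It remains to show that a non-integral $x\in P$ is not a vertex of $P$. Let $T$
be a minimal $x$-tight set on which $x$ is not integral; it exists because $S$
is tight. Since $\widetilde x(T)=p(T)$ is an integer, $x$ is non-integral at two
distinct elements $s,t\in T$. No $x$-tight set contains exactly one of them,
since its intersection with $T$ would contradict the minimality of $T$. The
bounds on $x(s)$ and $x(t)$ in the definition of $P$ are integers, so they hold
strictly. Hence $x\pm\varepsilon(\chi_s-\chi_t)\in P$ for small $\varepsilon>0$.
\end{proof}

\end{document}
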